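# Derivative-Informed Learning of Log-Normal Helmholtz Operators: All Moments for Matérn Inputs and Infinite Variance for Smooth Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The population loss of derivative-informed operator learning is finite only if the target operator and its derivative are square integrable. We study this requirement for the two-dimensional Helmholtz equation with a log-normal coefficient. Such media have unbounded contrast and can trap waves, so deterministic stability bounds are not integrable. We prove that, for Matérn inputs with $C^1$ paths, the solution operator and all its Fréchet derivatives have finite moments of every order. There is no restriction on the wavenumber, variance or correlation length. Consequently, Fourier neural operators approximate this operator in the derivative-informed norm. Roughness of the input is essential: for squared-exponential inputs, and for every sufficiently long Karhunen–Loève truncation of a Matérn input, the wave generated by a point source has no finite moment of order greater than one.

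**Keywords:** operator learning, Helmholtz equation, log-normal coefficients, trapping, Gaussian Sobolev spaces

## 1. Introduction

Let $\mathcal G$ map the coefficient of a PDE to its solution, and let $\mu$ be a distribution of coefficients. Derivative-informed operator learning [1, 2] fits a surrogate $\mathcal N$ using samples of the loss

$$
\mathbb E_{a\sim\mu}\big[\|\mathcal G(a)-\mathcal N(a)\|^2+\|D\mathcal G(a)-D\mathcal N(a)\|_{\mathrm{HS}}^2\big].\tag{1}
$$

Yao et al. [1] prove that Fourier neural operators (FNOs) can make (1) arbitrarily small, under moment and local Lipschitz assumptions on $\mathcal G$. One of their examples is the Helmholtz equation with coefficient $\kappa^2e^{2a}$ and a Matérn Gaussian field $a$. Their assumptions are not verified for this example, and it is not evident that (1) is even finite.

For log-normal diffusion, stability constants grow like $e^{C\|a\|_\infty}$, and Fernique's theorem gives all moments [3]. For waves, stability constants can grow exponentially in the wavenumber [4, 5]. The local wavenumber here is $\kappa e^a$, so the worst case is doubly exponential in $a$. No Gaussian tail compensates for this.

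The closest work we know is that of Pembery and Spence [6]. They prove square integrability for media that are almost surely nontrapping, and identify general random coefficients as beyond existing techniques (Remark 1.1 there). Lafontaine, Spence and Wunsch [7] obtain polynomial bounds under trapping after excluding a small set of wavenumbers. Moments, however, depend on what happens on such exceptional sets. Recent approximation theorems in weighted Sobolev spaces [8, 9] take the regularity of $\mathcal G$ as a hypothesis.

### 1.1. Contributions

**(C1)** *Theorem 3.1: all moments are finite for Matérn inputs.* No nontrapping, bounded-contrast or smallness assumption is made.

**(C2)** *Corollary 3.2: derivative-informed FNOs approximate the Helmholtz operator.* The operator belongs to every Gaussian Sobolev space, and the infimum of (1) over FNOs is zero.

**(C3)** *Theorem 4.1: smooth inputs give infinite variance.* In particular, truncating the Karhunen–Loève expansion destroys square integrability. This shows that the hypotheses of [1] fail for this equation, although the conclusion holds.

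### 1.2. Outline of the Paper

Section 2 fixes the model. Sections 3 and 4 state the two theorems and sketch their proofs. Section 5 lists what remains open. Complete proofs are in Appendices A–F.

## 2. Operator Learning for the Helmholtz Equation

### 2.1. Mathematical Setting and Notation

Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Unmarked norms are $L^2$ norms or $L^2$ operator norms. Inner products are linear in the first argument. We write $B_r$ for the planar disc of radius $r$ about the origin.

**Input measure.** Let $(e_j)$ be the real trigonometric orthonormal basis, with frequencies $k_j$. The Matérn measure $\mu=N(0,(\omega-\rho\Delta)^{-\tau})$, with $\omega,\rho>0$, is the law of

$$
a=\sum_js_j\xi_je_j,\qquad s_j=(\omega+\rho|k_j|^2)^{-\tau/2},\tag{2}
$$

where the $\xi_j$ are independent standard Gaussians. Its Cameron–Martin space is $H^\tau$. For $\tau>2$, its samples are almost surely $C^1$.

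**Solution operator.** Fix $\kappa>0$ and a Lipschitz absorption coefficient $b\ge0$, $b\not\equiv0$. Fix a disc $O$ on which $b$ is bounded below by a positive constant. For continuous $a$, put

$$
V=\kappa^2e^{2a},\qquad H=-\Delta-V,\qquad R(a)=(H-i\kappa b)^{-1}.
$$

The inverse exists by the Fredholm alternative and unique continuation. For a source $f\in H^{-2}$, such as a point source, define $\mathcal G(a)=R(a)f\in L^2$. The resolvent identity gives

$$
\|R(a)\|_{H^{-2}\to L^2}\le C(1+\|V\|_\infty)(1+\|R(a)\|).\tag{3}
$$

**Sobolev norms.** The norm of $W^{m,p}_\mu$ combines the $L^p_\mu$ norms of $\mathcal G,\dots,D^m\mathcal G$. Derivatives are measured in the Hilbert–Schmidt norm along $H^\tau$. This is the norm of [1] with $\mathcal X=L^2$ and $\delta=\tau$.

## 3. Integrability for Matérn Inputs

### 3.1. Main Result

**Theorem 3.1 (All Moments).** *Let $\tau>2$ and $\omega,\rho,\kappa>0$. Then*

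$$
\mathbb E_{a\sim\mu}\|R(a)\|^p<\infty\qquad\text{for every }0<p<\infty.
$$

*A Sketch of the Proof.* Apart from probability $e^{-n^2/2}$, the field has size $O(n)$. It suffices to exclude $\|R(a)\|\ge e^{\theta n^2}$, with a comparable exceptional probability, for each fixed $\theta>0$.

Such a resolvent produces an approximate solution $v$ that is extremely small on $O$. Suppose perturbations of $a$ can scatter $v$ into about $n$ independent waves in regions where $v$ is much smaller. An anticoncentration inequality shows that this situation has probability at most $e^{-n^2}$ (Appendix A).

We find these waves in two ways. If $v$ drops rapidly, two of its level curves have nearby endpoints, and we send waves between them (Appendix C). If $v$ drops slowly in the direction of $\nabla a$, we use long beams. Those can be blocked only by many simultaneous resonances, which are improbable (Appendix D).

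If neither construction applies, then $a/n$ and an upper envelope of $n^{-2}\log|v|$ have subsequential limits $a_\infty$ and $F$. The function $F$ is constant along gradient curves of $a_\infty$ and satisfies $|\nabla F|\le C|\nabla a_\infty|$. A Sard argument makes $F$ constant. This contradicts the smallness of $v$ on $O$ (Appendix E). ∎

### 3.2. Remarks on the Main Result

**On boundary conditions.** The theorem also covers the interior impedance problem considered in [6]. Let $\Omega\Subset(0,2\pi)^2$ be Lipschitz, and suppose $Hu=f\in L^2(\Omega)$ with $\partial_\nu u=i\kappa u$ on $\partial\Omega$. Then $\kappa\|u\|_{L^2(\partial\Omega)}^2\le\|f\|\|u\|$. Choose $b$ supported outside $\Omega$. Green's formula gives

$$
\|(H-i\kappa b)(1_\Omega u)\|_{H^{-2}}\le C\big(\|f\|+\|f\|^{1/2}\|u\|^{1/2}\big).
$$

Hence $\|u\|\le C(1+\|R(a)\|_{H^{-2}\to L^2})^2\|f\|$, and $u$ has all moments.

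**On earlier ideas.** Appendix A adapts Kane's strong anticoncentration principle [10], which compares a polynomial map with its Jacobian. The iteration in Lemma D.1 is modelled on the eigenvalue counting argument of Combes, Germinet and Klein [11]. The Sard argument follows Figalli [12]. Lemma B.1 is a standard Morawetz estimate; see [13].

### 3.3. Application to Derivative-Informed Learning

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, $\mathcal G\in W^{m,p}_\mu$ for all finite $m,p$. For every $\epsilon>0$ there is an FNO $\mathcal N$ with GELU activation such that $\|\mathcal G-\mathcal N\|_{W^{1,2}_\mu}\le\epsilon$.*

*Proof.* We have $DR(a)h=R(a)(2Vh)R(a)$. Repeated differentiation and (3) give

$$
\|D^m\mathcal G(a)(e_{j_1},\dots,e_{j_m})\|\le C_m\big[(1+\|V\|_\infty)(1+\|R(a)\|)\big]^{m+1}.
$$

Since $\sum s_j^2<\infty$, the first claim follows from Theorem 3.1 and Fernique's theorem.

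Let $\mathcal P_N$ be the Fourier projection onto $|k|_\infty\le N$. Apply the Gaussian Poincaré inequality in the discarded variables to $\mathcal G$ and $D\mathcal G$. This yields

$$
\big\|\mathcal G-\mathbb E[\mathcal G\mid\mathcal P_Na]\big\|_{W^{1,2}_\mu}^2\le C\sum_{|k_j|_\infty>N}s_j^2\le CN^{2-2\tau}.
$$

By cutoff and mollification, the conditional expectation is a $W^{1,2}_\mu$ limit of smooth, compactly supported functions of $\mathcal P_Na$. These maps and their derivatives are bounded and globally Lipschitz. Theorem 4.3 of [1] states, in particular, that GELU FNOs approximate such maps in $W^{1,2}_\mu$. ∎

## 4. Loss of Integrability for Smooth Inputs

**Theorem 4.1 (Infinite Variance).** *There is an absolute constant $N_0$ with the following property. Let $a=\sum s_j\xi_je_j$, where $0\le s_j\le Ce^{-c|k_j|}$ and $s_j>0$ for $|k_j|_\infty\le N_0$. Let $f=\delta_{x_s}$ with $x_s\notin\operatorname{supp}b$. Then, for every $\kappa>0$,*

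$$
\mathbb E\|\mathcal G(a)\|^p=\infty\qquad\text{for every }p>1.
$$

*A Sketch of the Proof.* With probability $e^{-O(m^{4/5})}$, the medium contains a small, nearly radial lens that confines a wave with error $e^{-cm}$. Analytic perturbations cannot remove enough angular momentum to release the wave. Tuning the mean of $a$ to resonance costs about $e^{-cm}$ in probability and gains about $e^{pcm}$ in the integrand. See Appendix F. ∎

An FNO with Lipschitz activation grows at most linearly, so (1) is infinite for every such FNO under these inputs.

For Matérn inputs and this source, the theorem gives $\mathcal G\circ\mathcal P_N\notin L^2_\mu$ for all $N\ge N_0$. Assumption 4.1 of [1] would give $\|\mathcal G(\mathcal P_Na)\|\le\|\mathcal G(a)\|+L_0(a,a)\|a\|_{\mathcal X}\in L^2_\mu$. That assumption therefore fails.

## 5. Conclusions

Whether the derivative-informed loss is finite for log-normal waves depends on the high-frequency tail of the input covariance. Matérn tails give all moments, while exponential or truncated tails can give infinite variance.

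Theorem 3.1 does not include the endpoint $\tau=2$ used in the experiments of [1], or dimension three. It models absorption by a complex potential or an impedance condition, rather than a perfectly matched layer. Its proof uses compactness and gives no explicit bounds on the moments.

## Appendix A. An Anticoncentration Estimate

Choose a closed centred ball in $C^1$ of measure at least $1/2$. Let $\mathcal K_n$ be its sum with $n$ times the closed Cameron–Martin unit ball. Borell's isoperimetric inequality [14] gives

$$
\mu(\mathcal K_n^c)\le e^{-n^2/2},\qquad \|a\|_{C^1}\le C_0n\quad(a\in\mathcal K_n).
$$

Fix $\theta\in(0,1)$ and set

$$
T=\theta n^2,\qquad \eta=e^{-T/20},\qquad \Lambda=\Lambda_*n,\qquad M=\lceil c_*n\rceil.
$$

Here $c_*>0$ is an absolute constant supplied by Lemma B.4, and $\Lambda_*$ is a sufficiently large constant.

In Appendices A–E, $n$ is large after all other parameters are fixed. **We write $X\lesssim Y$ if $X\le e^{Cn}Y$, where $C$ depends only on $\mu,\kappa,b$, and not on $\Lambda_*$.** This absorbs fixed constants, powers of $n$, and the quantities $\sup V$ and $1/\inf V$. Interior elliptic estimates are used freely with such losses.

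**Definition A.1.** A real $v\in H^2(\mathbb T^2)$ is *dark* if $\|v\|_\infty=1$, $|Hv|\le\eta$ on $\mathbb T^2$, and $|v|\le\eta$ on $O$. With $\omega_j=(1+|k_j|)^{-3}$, put

$$
\mathcal S(\psi)=\sup_j\omega_js_j\Big|\int e_jVv\psi\Big|,\qquad
\mathcal E(\psi)=\|(|v|+\eta)H\psi\|_\infty+\eta\|\psi\|_\infty.
$$

Call $v$ *transversal* if $\mathcal S\ge e^{\Lambda/2}\mathcal E$ on some complex subspace of $H^2$ of dimension $M$.

**Proposition A.2.** *Outside a set of measure $e^{-n^2}$, every $a\in\mathcal K_n$ with $\|R(a)\|\ge e^T$ has a dark function that is not transversal.*

*Proof.* **Step 1: a dark function.** Let $P=H-i\kappa b-ie^{-T}$. Then $\|P^{-1}\|\le e^T$ for real $a$. Fix $E\lesssim1$ such that $E\ge2+2|V|$ for all complex $a$ within uniform distance $n$ of $\mathcal K_n$. Let $\Pi$ project onto $|k_j|^2\le E$. For these $a$, the operator $B=(P+E\Pi)^{-1}$ satisfies $\|B\|\le2/E$ and $\|B\|_{L^2\to L^\infty}\lesssim1$.

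If $\|R(a)\|\ge e^T$, then $\|P^{-1}\|\ge e^T/2$. Since $P^{-1}=B+EP^{-1}\Pi B$, some basis function $e\in\operatorname{Ran}\Pi$ gives $u=P^{-1}e$ with $\|u\|\ge e^{T/2}$.

Taking imaginary parts gives $\kappa\int b|u|^2\le\|u\|$. Also $\|bu\|_{C^{1/2}}\lesssim\|u\|$. Interpolation yields

$$
\|bu\|_\infty\le C\|bu\|^{1/3}\|bu\|_{C^{1/2}}^{2/3}\lesssim\|u\|^{5/6}.
$$

Let $v$ be whichever of $\operatorname{Re}u,\operatorname{Im}u$ has the larger supremum norm $S$. Then $v/S$ is dark and $\eta S\ge1$. There are $\lesssim1$ choices of $e$ and of the real or imaginary part. Fix one, so that $v$ is a function of $a$.

**Step 2: a large Jacobian.** Let $Z$ consist of two copies of $\mathbb T^2$, and regard $F=(v,Hv)$ as a function on $Z$. Define

$$
G_j=\frac{\partial_{\xi_j}F}{1+|F|},\qquad
Y=\sum_{j_1<\dots<j_M}\omega_{j_1}\cdots\omega_{j_M}\int_{Z^M}\big|\det[G_{j_i}(z_l)]\big|\,dz.
$$

Differentiating $Hv$ and using the symmetry of $H$ gives

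$$
2s_j\int e_jVv\psi=\int_ZG_j\widehat\psi,\qquad
\widehat\psi=\big((1+|v|)H\psi,\,-(1+|Hv|)\psi\big).
$$

If $v/S$ is transversal, then $\sup_j\omega_j|\int G_j\widehat\psi|\ge e^{\Lambda/2}\|\widehat\psi\|_\infty$ on an $M$-dimensional space.

Choose $\psi_l$ in that space successively, with $\|\widehat\psi_l\|_\infty=1$ and $\int G_{j_i}\widehat\psi_l=0$ for $i<l$. Let $j_l$ attain the supremum for $\psi_l$. The matrix $[\omega_{j_i}\int G_{j_i}\widehat\psi_l]$ is triangular. Multilinearity of the determinant gives $Y\ge e^{M\Lambda/2}$.

**Step 3: the mean of $Y$.** Fix the indices $j_i$, the points $z_l$, and all other Gaussian coordinates. Divide the remaining $\mathbb R^M$ into cubes of side $1/M$, and consider a cube that meets $\mathcal K_n$. On $\operatorname{Ran}\Pi$,

$$
u=B(I-E\Pi B\Pi)^{-1}e,\qquad (I-E\Pi B\Pi)^{-1}=I+E\Pi P^{-1}\Pi.
$$

Apply Cramer's rule and multiply the denominator by its reflected conjugate. This writes $F(z_l)=N_l/D$, with $N_l,D$ real on the cube and holomorphic on the concentric polydisc of radius $10/M$. For some $X\lesssim1$, they are bounded by $e^X$ on the polydisc, and $D\ge e^{-X}$ on the cube.

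Replace $N_l,D$ by their Taylor polynomials of total degree $d$. By Cauchy's estimates, this changes the integrand in $Y$ by at most $e^{CMX}2^{-d}$, after enlarging $X$. This is at most one for some $d\lesssim1$.

By Bézout's theorem, the resulting rational map has at most $d^M$ regular preimages of each point. The area formula therefore bounds the integral over the cube by

$$
1+d^M\int_{[-e^{3X},e^{3X}]^M}\prod_l(1+|y_l|)^{-1}dy\le e^{CnM}.
$$

The suprema of the Gaussian density over the cubes sum to at most $(CM)^M$. Since $\sum\omega_j<\infty$, we get $\mathbb E[1_{\mathcal K_n}Y]\le e^{CnM}$. For large $\Lambda_*$, Markov's inequality and a union bound finish the proof. ∎

## Appendix B. Local Estimates

Call a potential on a disc *flat* if

$$
U=U_0+q,\qquad U_0\ge0,\qquad|\nabla U_0|\le\gamma U_0,\qquad|q|\le\gamma,
$$

where $\gamma$ is small. Write $K^2$ for the value of $U_0$ at the centre. A *solution* means a solution of $(\Delta+U)\chi=0$. In Lemmas B.1 and B.2, $q$ may be complex.

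**Lemma B.1.** *On a flat disc of radius at most $20$, compactly supported $\phi\in H^2$ satisfy*

$$
(1+K)\|\phi\|+\|\nabla\phi\|\le C\|(\Delta+U)\phi\|.
$$

*Hence $\Delta+U$ has a linear right inverse on $L^2$ of norm at most $C/(1+K)$. On $B_3$,*

$$
\|u\|_{B_2}\le C\|u\|_{B_3\setminus B_2}+C(1+K)^{-1}\|(\Delta+U)u\|_{B_3}.\tag{4}
$$

*Proof.* In two dimensions,

$$
\operatorname{Re}\int(\Delta\phi+U_0\phi)\,y\cdot\nabla\bar\phi=-\int\big(U_0+\tfrac12y\cdot\nabla U_0\big)|\phi|^2.
$$

Combine this with the identity obtained by testing against $\bar\phi$, apply Poincaré's inequality, and absorb $q$. Duality gives the right inverse. A cutoff and Caccioppoli's inequality give (4). ∎

We use the following Carleman inequality twice. For compactly supported $\phi$ and $w=e^{\Phi(t)}\phi$,

$$
\|e^\Phi(\partial_t^2+\partial_z^2+U_0)\phi\|^2\ge\int4\Phi''|w_t|^2+\big(4\Phi'^2\Phi''+2\Phi'\partial_tU_0-\Phi''''\big)|w|^2.\tag{5}
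$$

The right side is the commutator of the symmetric and antisymmetric parts of the conjugated operator.

**Lemma B.2.** *Let $U$ be flat on $B_1$, and let the integer $\nu$ exceed an absolute constant. On a subspace of solutions of codimension at most $2\nu$,*

$$
\|\chi\|_{B_\delta}\le\big(C\delta(1+K/\nu)\big)^{\nu/2}\|\chi\|_{B_1}\qquad(0<\delta<1).
$$

*Proof.* The Hartman–Wintner theorem [15] says that a solution which is $o(|y|^j)$ equals a homogeneous harmonic polynomial of degree $j+1$ plus $o(|y|^{j+1})$. Thus at most $2\nu$ linear conditions give $\chi=O(|y|^\nu)$.

Write $y=r_0e^{t+iz}$, where $t\le0$ and $r_0=c/(1+K/\nu)$. The potential becomes $r_0^2e^{2t}U$. Apply (5) with $\Phi=\nu(e^t-3t)/4$. For small $c$, the coefficient of $|w|^2$ is at least $\nu^3e^t/8$, which absorbs $q$.

Take $\phi$ to be $\chi$ cut off in $-1<t<-1/2$. Its vanishing order justifies the estimate at $t=-\infty$. The cutoff terms are at most $C^\nu\|\chi\|_{B_{r_0}}/r_0$, while $e^\Phi\ge(r_0/\delta)^{3\nu/4}$ on $B_\delta$. ∎

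**Lemma B.3.** *Given $N$ and an integer $s$, there is $c>0$ with the following property. Let $|U|\le c$ on $B_5$. Let $v,\psi$ be solutions, with $v$ real and $\sup_{B_5}|v|\le N\sup_{B_1}|v|$. Then there are $|\zeta|=1$ and $0\le\phi\in C_c^\infty(B_4)$, with $\|\phi\|_{C^s}\le1$, such that $\phi\operatorname{Re}(\zeta v\psi)\ge0$ and*

$$
\int\phi\operatorname{Re}(\zeta v\psi)\ge c\sup_{B_1}|v|\sup_{B_2}|\psi|.
$$

*Proof.* Normalize $\sup_{B_1}|v|=1$. As $\|U\|_\infty\to0$, such functions have nonzero harmonic subsequential limits in $C^1(\overline B_4)$. The common zeros of a limit and its gradient are isolated. By compactness, $|v|+|\nabla v|\ge c_1(N)$ on some annulus $A=\{||y|-r|<c_1\}$, with $2\le r\le3$.

Maximize $\operatorname{dist}(y,\partial A)^{s+3}|\psi(y)|$ over $A$, and let $d$ be the distance at a maximizer $y$. The maximum principle for small potentials gives $d^{s+3}|\psi(y)|\ge c\sup_{B_2}|\psi|$.

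On $B(y,d/2)$ we have $|\psi|\le2^{s+3}|\psi(y)|$. Hence, for a suitable $\zeta$, $\operatorname{Re}(\zeta\psi)\ge|\psi(y)|/2$ on $B(y,cd)$. Since $v$ is bounded in $C^{1,1/2}$, this disc contains one of radius $c'd$ on which $|v|\ge c'd$. Take a bump of height $c''d^s$ there, and adjust the sign of $\zeta$. ∎

For real $U$, the current $\mathbf j=\operatorname{Im}(\bar\chi\nabla\chi)$ of a solution is divergence free. Its flux across a path therefore depends only on the endpoints.

**Lemma B.4 (Waves Through a Gap).** *Given large $\Lambda_*$, there are $\delta,\gamma>0$ with the following property. Let $U$ be real and flat on $B_{20}$, with $K\lesssim1$. Let $y_1,y_2\in\overline B_4$ satisfy $|y_1-y_2|\ge2$. There is a space of solutions on $B_8$, of dimension at least $M$ and with a norm $|\cdot|$, such that*

$$
\|\chi\|_{C^1(B_5)}\lesssim|\chi|,\qquad\|\chi\|_{C^1(B(y_i,\delta))}\lesssim e^{-\Lambda}|\chi|,
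$$

*and the flux across the segment $[y_1,y_2]$ is at least $|\chi|^2$.*

*Proof.* Use coordinates $(t,z)$ in which $y_{1,2}=(0,\pm l)$. Work on the disc of radius $12$ in these coordinates, and extend $U_0$ from it by nearest-point projection. Put $\sigma=\max(K/2,n)$. Call $\sigma=K/2$ the *high case*, and the alternative the *low case*.

Let $\Pi=\Pi_0(D_z/\sigma)$ and $Q=\sigma^2Q_0(D_z/\sigma)$ have smooth, even, compactly supported symbols. Require $0\le\Pi_0\le1$, $\Pi_0=1$ on $[-1/2,1/2]$, and $\operatorname{supp}\Pi_0\subset[-1,1]$. Require $0\le Q_0\le2$ and $Q_0(\xi)=\xi^2$ on $[-1,1]$. The convolution kernel of $\Pi$ gives $\|[U_0,\Pi]\|\le C\gamma\sigma$.

**Step 1: approximate solutions.** Fix a small absolute $c_0$. Let $g$ range over the span of the Dirichlet eigenfunctions of $(-c_0,c_0)$ with frequency at most $c_0\sigma$, extended by zero. This space has dimension at least $c_0^2\sigma/2$. Solve in $L^2(\mathbb R_z)$

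$$
w''+(U_0-Q)w=0,\qquad w(0)=g,\quad w'(0)=i\sigma g.\tag{6}
$$

The flux $\operatorname{Im}\langle w',w\rangle=\sigma\|g\|^2$ is conserved. Write $\|w\|_E=\|w\|+\|w'\|/\sigma$.

In the high case, $U_0-Q\ge K^2/3$, and the energy estimate gives $\|w\|_E\le C\|g\|$. In the low case, $\|U_0-Q\|\le9\sigma^2$, so $\|w\|_E\le Ce^{3\sigma|t|}\|g\|$. In both cases,

$$
(\Delta+U)\Pi w=[U_0,\Pi]w+q\Pi w
$$

has $L^2_z$ norm at most $C\gamma\sigma\|w\|$.

**Step 2: exact solutions.** We correct $\Pi w$ linearly to a solution $\chi=\Pi w+r$. In the high case, Lemma B.1 gives $\|r\|\le C\gamma\|g\|$.

In the low case, use (5) with $\Phi=10\log\cosh(\sigma t)+5\sigma t^2$. This weight satisfies

$$
|\Phi'''|\le2\sigma\Phi'',\quad|\Phi''''|\le4\sigma^2\Phi'',\quad\Phi''\ge10\sigma,\quad A:=\Phi'^2+2\Phi''\ge20\sigma^2.
$$

Expanding $\int\Phi''|u_t+\Phi'u|^2\ge0$ bounds the right side of (5), for a test function $u$, below by

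$$
\int\big[\Phi''(A-8\sigma^2)-C\gamma\sigma^2\sqrt A\big]|u|^2\ge\sigma^3\|u\|^2.
$$

Absorbing $q$ and dualizing gives a correction with $\|e^{-\Phi}r\|\le C\gamma\sigma^{-1}\|g\|$. In either case, $\|\chi\|\lesssim\|g\|$.

**Step 3: flux.** Put $t_0=\delta$ in the high case and $t_0=\delta/\sigma$ in the low case. Caccioppoli's inequality gives

$$
t_0^{-1}\int_{|t|\le t_0,\,|z|\le4}\big(|r|^2+\sigma^{-2}|\nabla r|^2\big)\le C\gamma^2\delta^{-1}\|g\|^2.
$$

Commute (6) with $1-\Pi$ and with $z$, using $\|[Q,z]\|\le C\sigma$. Duhamel's formula gives

$$
\|(1-\Pi)w\|_E+\|zw\|_E\le C(c_0+\delta+\gamma)\|g\|\qquad(|t|\le t_0).
$$

If $c_0$, $\delta$ and $\gamma/\sqrt\delta$ are small, the flux of $\chi$ across $\{t\}\times[-l,l]$, averaged over $|t|\le t_0$, is at least $\sigma\|g\|^2/2$.

**Step 4: endpoints.** Apply Lemma B.2 at both endpoints with $\nu=\lfloor c_0^2\sigma/20\rfloor$. At least $c_0^2\sigma/4$ dimensions remain, which fixes $c_*$. Choosing $\delta$ small in terms of $\Lambda_*$, and then $\gamma$, gives the endpoint bound with $|\chi|=\|g\|$. By that bound, the fluxes in Step 3 differ from one another by $\lesssim e^{-2\Lambda}\|g\|^2$. ∎

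**Lemma B.5 (Long Beams).** *On a fixed rectangle $[0,t_1]\times[-r,r]$, let $U=K^2(1+o(1))$ be real, with $\nabla U=o(K^2)$ as $K\to\infty$. There is a normed space of dimension at least $cK$ of functions supported in $|z|\le3r/4$ such that, for $|\chi|=1$,*

$$
\|\chi\|+K^{-1}\|\nabla\chi\|\le C,\qquad\|(\Delta+U)\chi\|=o(K),\qquad\operatorname{Im}\int\bar\chi\chi_t\,dz\ge K/2.
$$

*Moreover, $\|\chi\|_{C^1}\le CK^2$.*

*Proof.* Extend $U$ as before. Use (6) with $U_0=U$, $\sigma=c_1K$, and initial data $(g,iKg)$. Here $g=\Pi_0(2D_z/\sigma)g_0$, and $g_0$ ranges over the span of the Dirichlet eigenfunctions of $(-r/8,r/8)$ with frequency at most $\sigma/16$. For $\|g_0\|=1$, we have $\Pi g=g$ and $\|g\|\ge3/4$.

Let $E_j(t)$ be the energy norm of $z^jw$, divided by $K$. We have

$$
\|[Q,z^j]w\|\le Cj\sigma\|z^{j-1}w\|+C_j\sum_{i\le j-2}\|z^iw\|.
$$

Induction on $j$ gives $E_j(t)\le C(r/8+Cc_1t)^j+o(1)$, with $C$ independent of $j$. For small $c_1$, this is at most $C(r/4)^j+o(1)$.

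Since $j$ is arbitrary, $w$, $w'/K$ and $\partial_z\Pi w/K$ are $o(1)$ in $L^2(|z|\ge r/2)$. Also $(1-\Pi)w=o(1)$ in the same energy norm, because $[U,\Pi]=o(K)$. Multiply $\Pi w$ by a cutoff in $z$ equal to one on $|z|\le r/2$, and set $|\chi|=\|g_0\|$. Bernstein's inequality gives the $C^1$ bound. ∎

## Appendix C. Scattering over Short Distances

Fix $\delta,\gamma$ from Lemma B.4. Let $a\in\mathcal K_n$, and let $v$ be dark.

A *cell* is a disc $B(x_0,20h)$, with $n^{-2}\le h\le\gamma$, on which either $h|\nabla\log V|\le\gamma$ or $V\le1$. We rescale the torus by $y=(x-x_0)/h$, so that $H=-\Delta-U$ with $U=h^2V$ flat on $B_{20}$. Rescaling costs factors $\lesssim1$.

Fix $\ell=e^{-C_1n}$, with $C_1$ large enough that $\ell\sup V\to0$ uniformly on $\mathcal K_n$. Lemma B.1 gives a real solution $\tilde v$ with $|v-\tilde v|\lesssim\eta$ on $B_{10}$. Set

$$
\alpha(y)=\sup_{B(y,\ell)}|\tilde v|.
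$$

Throughout this appendix, assume that for some fixed, sufficiently large $D$,

$$
m:=|v(x_0)|\ge\eta^{1/10},\qquad|v|\le me^{Dn}\ \text{ on the cell}.\tag{7}
$$

Every level $\lambda\ge me^{-Dn}$ then satisfies $\eta^{1/2}\le\lambda e^{-\Lambda}$.

**Lemma C.1.**

1. *There is $N$, independent of $n$, such that $\sup_{B(y,100\ell)}|\tilde v|\le N\alpha(y)$ whenever $y\in B_5$ and $\alpha(y)\ge me^{-Dn}$.*
2. *There is a path in $\overline B_4$ from $0$ to $\partial B_4$ on which $\alpha>me^{-\Lambda}$.*
3. *Let $y\in B_5$ and $\alpha(y)\ge\lambda\ge me^{-Dn}$. Suppose that $\sup_{B(y,2\ell)}|\psi|\gtrsim1$, that $|H\psi|\lesssim e^{-\Lambda}$ on $B(y,5\ell)$, and that $\mathcal E(\psi)\lesssim\lambda e^{-\Lambda}$. Then $\mathcal S(\psi)\ge e^{\Lambda/2}\mathcal E(\psi)$.*

*Proof.* (1) On the cylinder, for half-integers $\nu$,

$$
\|e^{-\nu t}\phi\|\le4\|e^{-\nu t}(\partial_t^2+\partial_z^2)\phi\|,
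$$

because $|(i\xi+\nu)^2-j^2|\ge1/4$ for integers $j$. Use logarithmic polar coordinates about $y$, and cut $\tilde v$ off near the radii $\ell/2$ and $\sqrt\ell$. The potential is absorbed since $\ell\sup U\to0$. We obtain

$$
\sup_{B(y,100\ell)}|\tilde v|\le C_\nu\big(\alpha(y)+\ell^{\nu/2}me^{Dn}\big).
$$

Take $\nu$ large in terms of $D$.

(2) Otherwise, the component of $\{\alpha>me^{-\Lambda}\}$ containing $0$ lies in $B_4$. Mollify its indicator at scale $\ell/2$ to obtain $\Theta$. Then $\Theta(0)=1$, and $|\tilde v|+|\nabla\tilde v|\lesssim me^{-\Lambda}$ on $\operatorname{supp}\nabla\Theta$. Lemma B.1 applied to $\Theta\tilde v$ gives $m\lesssim me^{-\Lambda}$, a contradiction.

(3) Solving a Dirichlet problem on $B(y,5\ell)$ gives a solution $\tilde\psi$ with $|\psi-\tilde\psi|\lesssim e^{-\Lambda}$. Apply Lemma B.3 at scale $\ell$, with $s\ge\tau+6$. Since $V>0$, we obtain $\phi$ with $\|\phi\|_{C^s}\lesssim1$ and $|\int\phi V\tilde v\tilde\psi|\gtrsim\alpha(y)$.

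Replacing $\tilde v\tilde\psi$ by $v\psi$ costs $\lesssim\alpha(y)e^{-\Lambda}+\eta\|\psi\|_\infty$, which is negligible. Expanding $\phi$ in the basis $(e_j)$ gives $\mathcal S(\psi)\gtrsim\lambda$. This suffices for large $\Lambda_*$. ∎

**Proposition C.2.** *There is $J=J(\delta)$ with the following property. Suppose (7) holds and $|v|\le me^{-(J+2)\Lambda}$ within distance $\ell$ of a path in $\overline B_4$ joining $\partial B_2$ to $\partial B_4$. Then $v$ is transversal.*

*Proof.* **Step 1: two level curves.** We may assume $D\ge(J+2)\Lambda_*$. For $2\le j\le J+1$, the set $\{\alpha=me^{-j\Lambda}\}$ separates the given path from the path in Lemma C.1(2).

If a closed set separates two points of a closed disc, one of its components does so [16]. Let $\Gamma_j$ be such a component. Both circles meet both paths, so $\Gamma_j$ meets both circles.

Within distance $\ell$ of $\Gamma_j$, choose a simple polygonal arc crossing the annulus $B_4\setminus\overline B_2$, of length $\lesssim1$. Such an arc can be extracted from a minimal $\ell$-chain in $\Gamma_j$. By Lemma C.1(1), different $\Gamma_j$ are at least $99\ell$ apart.

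If $J\ge C\delta^{-2}$, two of the arcs have both pairs of endpoints within $\delta/4$. Call them $\gamma_+$ and $\gamma_-$. Their levels are $\lambda$ and at most $\lambda e^{-\Lambda}$, respectively. Together with two short circular arcs, they bound a Jordan domain $\Omega$. Let $\Theta$ be $1_\Omega$ mollified at scale $\ell$.

**Step 2: sources.** Apply Lemma B.4 to the endpoints of $\gamma_-$. Let $|\chi|=1$ and $g=H(\Theta\chi)$. Then $|g|\lesssim1$, and $g$ is supported within $\ell$ of $\partial\Omega$.

Choose a cutoff $\vartheta$ equal to one within $\ell$ of $\gamma_-$ and supported within $2\ell$ of it. Decompose $g=g_-+g_++g_0$ as follows.

- Put $g_-=\vartheta g$.
- Let $g_+$ be the restriction of $(1-\vartheta)g$ to points within $2\ell$ of $\{\alpha\ge\lambda\}$.
- The remainder $g_0$ lies in the endpoint discs and in $\{\alpha\le\lambda\}$. Hence $|g_0|\lesssim e^{-\Lambda}$.

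Pointwise, $\operatorname{Im}(g\,\overline{\Theta\chi})=-\nabla(\Theta^2)\cdot\mathbf j$. Since $\operatorname{div}\mathbf j=0$,

$$
\int\vartheta\,\nabla(\Theta^2-1_\Omega)\cdot\mathbf j=-\int(\Theta^2-1_\Omega)\nabla\vartheta\cdot\mathbf j.
$$

The last integrand is supported in the endpoint discs. Thus $\operatorname{Im}\langle g_-,\Theta\chi\rangle$ is the flux across $\gamma_-$, up to a fixed sign and an error $\lesssim e^{-\Lambda}$. Also $\langle g,\Theta\chi\rangle$ is real. After conjugating the space of solutions if necessary,

$$
\operatorname{Im}\langle g_+,\Theta\chi\rangle\ge1/2.
$$

**Step 3: test functions.** On the rescaled torus, put

$$
\varpi=\max\Big\{\eta^{1/2},\ e^{-\operatorname{dist}(\cdot,\operatorname{supp}\vartheta)/\ell^2},\ e^{-\Lambda-\operatorname{dist}(\cdot,\{\alpha\le\lambda\}\cap\overline B_5)/\ell^2}\Big\}.
$$

Lemma C.1(1) and $e^{-1/\ell}\le\eta$ give $\varpi(|v|+\eta)+\eta/\varpi\lesssim\lambda e^{-\Lambda}$. Define, linearly in $\chi$,

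$$
\psi=\Theta\chi-r,\qquad r=(H-i\varpi^2)^{-1}g_+.
$$

Since $\operatorname{Im}\langle g_+,r\rangle=-\|\varpi r\|^2$, we have $\operatorname{Im}\langle g_+,\psi\rangle\ge1/2$. Hence $|\psi|\gtrsim1$ somewhere within $2\ell$ of a point $y$ with $\alpha(y)\ge\lambda$.

On the other hand,

$$
(H-i\varpi^2)\psi=g_-+g_0-i\varpi^2\Theta\chi=\varpi\phi,\qquad|\phi|\lesssim1.
$$

Taking imaginary parts gives $\|\varpi\psi\|\lesssim1$. The weight varies by a bounded factor on discs of radius $\ell^2$. Interior estimates therefore give $\varpi|\psi|\lesssim1$ and $|H\psi|\lesssim\varpi$. Hence $\mathcal E(\psi)\lesssim\lambda e^{-\Lambda}$.

By Lemma C.1(1), $y$ is at least $90\ell$ from $\operatorname{supp}\vartheta$, so $\varpi\le e^{-\Lambda}$ on $B(y,5\ell)$. Lemma C.1(3) applies. The map $\chi\mapsto\psi$ is injective, which proves transversality. ∎

## Appendix D. Scattering over Long Distances

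Put $\varrho_0=3C_0/\gamma$ and $h=1/(n\varrho_0)$. For $a\in\mathcal K_n$, every disc of radius $20h$ is a cell.

Fix a grid of spacing at most $n^{-2}$ with $O(n^4)$ points. At a grid point $x$ with $V(x)\ge e^{\sqrt n}$, rescale by $h$. Let $K$ be the power of two with $K^2\le U(0)<4K^2$, and put

$$
G=(H-iK1_{B_1}-i\eta)^{-1}.
$$

**Lemma D.1 (Few Resonances).** *For every integer $L\ge3$ there is $A_L$ with the following property. Outside a subset of $\mathcal K_n$ of measure $e^{-n^3}$, at every such grid point, $K1_{B_L}G1_{B_1}$ has at most $K/L$ singular values exceeding $A_L$.*

Call these coefficients *$L$-regular*.

*Proof.* Fix the grid point and $K$; there are $O(n^5)$ choices. Constants may depend on $L$. Let $\mathcal B_0$ be the set of failures with threshold $A$.

Put $r=n^{-4}$, and cover $B_L\setminus B_2$ by $O(r^{-2})$ discs $B(y_j,r)$. Let $D_j=B(y_j,C_2r)$, with $C_2$ large. Choose smooth bumps $0\le\varphi_j\le1$, equal to one on $3D_j\setminus2D_j$ and supported in $4D_j\setminus\overline D_j$. Put $t_0=(Kr)^{-1}$ and

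$$
\mathcal B_{i+1}=\{a+t\varphi_j:\ a\in\mathcal B_i,\ |t|\le t_0,\ j\text{ arbitrary}\},\qquad i<n^3.
$$

These sets are analytic, hence measurable. Since $K\ge e^{\sqrt n/3}$, the accumulated changes are $o(1)$ in $C^1$ and preserve flatness.

**Step 1: resonances persist.** For sources $\phi\in L^2(B_1)$ in a subspace of codimension $CKr$, Lemma B.2 gives

$$
\|G\phi\|_{4D_j}\le e^{-Kr}\eta^{-1}\|\phi\|.
$$

By the resolvent identity, one shift changes $KG1_{B_1}$ by an operator of rank $CKr$ plus one of norm at most $CK^3\eta^{-2}e^{-Kr}$. Thus, on every $\mathcal B_i$, at least $K/(2L)$ singular values exceed $A/2$.

Taking imaginary parts gives $\|K1_{B_1}G1_{B_1}\|\le1$. Inequality (4) now implies, for large $A$,

$$
\sum_jX_j\ge cA^2K\ \text{ on }\mathcal B_i,\qquad X_j:=K^2\|1_{B(y_j,r)}G1_{B_1}\|_{\mathrm{HS}}^2.\tag{8}
$$

**Step 2: averaging.** Consider solutions of $(H-i\eta)\psi=0$ on $D_j$. By Lemma B.2, restriction to $B(y_j,r)$ has squared Hilbert–Schmidt norm at most $CKr$. Hence there are $f_l\in L^2(D_j)$ with

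$$
\|\psi\|_{B(y_j,r)}^2=\sum_l|\langle\psi,f_l\rangle|^2,\qquad\sum_l\|f_l\|^2\le CKr.
$$

They are unchanged along $a+t\varphi_j$. Since $\operatorname{Im}G=G(K1_{B_1}+\eta)G^*$, we have $X_j\le K\sum_l\operatorname{Im}\langle Gf_l,f_l\rangle$.

Each summand is a nonnegative harmonic function of $t$ in the upper half-disc of radius $2t_0$. Its mean on $[-t_0,t_0]$ is therefore at most $C$ times its value at $it_0$.

At $t=it_0$, the change in the potential has modulus and imaginary part comparable to $(K/r)\varphi_j$. For $u=Gf_l$, taking imaginary parts gives

$$
(K/r)\int\varphi_j|u|^2\le C\|f_l\|\|u\|_{D_j}.
$$

Together with (4) on $3D_j$, this yields $\|u\|_{D_j}\le C(r/K)\|f_l\|$. Consequently,

$$
\frac1{2t_0}\int_{-t_0}^{t_0}X_j(a+t\varphi_j)\,dt\le CKr^2\qquad(a\in\mathcal B_{n^3}).\tag{9}
$$

**Step 3: iteration.** The Cameron–Martin norm of $t_0\varphi_j$ is at most $n^C/K$. The density for each shift is thus at most two, except with probability at most $e^{-K}$. Also $X_j\le e^{Cn^2}$ on the sets under consideration.

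Change variables, average in $t$, and note that $a+t\varphi_j\in\mathcal B_i$ implies $a\in\mathcal B_{i+1}$. By (9),

$$
\mathbb E[X_j1_{\mathcal B_i}]\le CKr^2\mu(\mathcal B_{i+1})+e^{-n^5}.
$$

Summing over $j$ and using (8) gives

$$
\mu(\mathcal B_i)\le CA^{-2}\mu(\mathcal B_{i+1})+e^{-n^4}.
$$

Choose $A$ with $CA^{-2}\le e^{-2}$, iterate $n^3$ times, and take the union bound. ∎

**Proposition D.2.** *Consider a sequence $a_n\in\mathcal K_n$ that is eventually $L'$-regular for every $L'$, with dark functions $v_n$. Suppose $a_n/n\to a_\infty$ in $C^1$. Let $a_\infty(\bar x)>0$ and $\nabla a_\infty(\bar x)\ne0$, and let $\mathbf e$ be the direction of this gradient. Fix a sufficiently large $L$.*

*Rescale by $h$ about grid points tending to $\bar x$. Suppose (7) holds in a cell centred at $y_0$, where $|y_0\mp L\mathbf e|\le5$, and $|v_n|\le me^{-2\Lambda}$ on $B_1$. Then $v_n$ is transversal for infinitely many $n$.*

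*Proof.* **Step 1: a corridor.** Identify the plane with $\mathbb C$ so that $\mathbf e=1$. Put $\zeta=|\nabla a_\infty(\bar x)|/\varrho_0\le\gamma/3$. On bounded sets, $\nabla\log U=2\zeta\mathbf e+o(1)$.

The conformal map $Z(y)=e^{\zeta y}/\zeta$ sends $|\operatorname{Im}y|<20$ onto a convex sector. On compact subsets of the sector, the transformed potential $U/|Z'|^2$ equals $U(0)(1+o(1))$ and has gradient $o(K^2)$. For large $L$, a vertical line separates $Z(\overline B_1)$ from $Z(\overline B(y_0,4))$.

Let $\Gamma\subset\overline B(y_0,4)$ be the path from Lemma C.1(2), and put $\lambda=me^{-\Lambda}$. Pass to a subsequence along which its endpoints converge. Choose a line through an interior point of $Z(B_1)$ that strictly separates the images of the two limits.

Along this line, take a fixed thin rectangle in the sector. It starts inside $Z(B_1)$ and ends just beyond $Z(\overline B(y_0,4))$. The path $Z(\Gamma)$ separates its two ends. Pull back the beams $\chi$ of Lemma B.5 on this rectangle. Fluxes are conformally invariant.

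**Step 2: test functions.** Let $\Theta_1(t)$ rise from zero to one in the part of the rectangle inside $Z(B_1)$. Take the component of the rectangle minus $Z(\Gamma)$ that contains its initial end. Let $\Theta_2$ be the indicator of its preimage, mollified at scale $\ell$. For $\Theta=\Theta_1\Theta_2$ and $|\chi|=1$,

$$
(H-i\eta)(\Theta\chi)=g_-+g_++g_0.
$$

Here $g_-$ and $g_+$ are the commutator terms from $\Theta_1$ and $\Theta_2$. The first is supported in $B_1$ and has norm $O(K)$. The second is supported within $\ell$ of $\Gamma$. Both are pointwise $\lesssim1$, and $\|g_0\|=o(K)$.

The flux bound gives $\operatorname{Im}\langle g_-,\Theta\chi\rangle\le-K/2$. Define

$$
\psi=G(g_--iK1_{B_1}\Theta\chi)=\Theta\chi-G(g_++g_0).
$$

Since $\operatorname{Im}G\ge0$,

$$
\operatorname{Im}\langle g_++g_0,\psi\rangle\ge K/2-o(1).
$$

Choose $L'$ so large that $B_{L'-1}$ contains the corridor and $K/L'$ is less than half the dimension of the beam space. By regularity, $\|\psi\|_{B_{L'}}\le C$ on a subspace of dimension at least $cK\ge M$.

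On that subspace, $\langle g_0,\psi\rangle=o(K)$. Hence $|\psi|\gtrsim1$ somewhere within $\ell$ of $\Gamma$. Taking imaginary parts and using elliptic estimates gives

$$
\|\psi\|_\infty\lesssim\eta^{-1/2},\qquad|H\psi|\lesssim1_{B_1}+\eta^{1/2}.
$$

Thus $\mathcal E(\psi)\lesssim\lambda e^{-\Lambda}$, and Lemma C.1(3) applies. ∎

## Appendix E. Proof of the Main Result

Choose $L_n\le n$ tending to infinity so slowly that Lemma D.1 applies at stage $n$ to all $3\le L\le L_n$.

**Claim.** For large $n$, if $a\in\mathcal K_n$ is $L$-regular for all these $L$, then every dark function is transversal.

Together with Proposition A.2, the claim gives

$$
\mu\big(\|R(a)\|\ge e^{\theta n^2}\big)\le e^{-n^2/2}+e^{-n^2}+ne^{-n^3}.
$$

Since $\theta>0$ is arbitrary, Theorem 3.1 follows.

Suppose the claim fails along a sequence $(a_n,v_n)$. The embedding $H^\tau\subset C^1$ is compact, so we may assume $a_n/n\to a_\infty$ in $C^1$, with $a_\infty\in H^\tau$. Put

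$$
f_n=\max\{n^{-2}\log|v_n|,\,-\theta/200\},\qquad\beta=(J+2)\Lambda_*.
$$

**Step 1: a Lipschitz limit.** Let $\varrho$ be a positive continuous function with $\varrho>2|\nabla a_\infty|/\gamma$ on $\{a_\infty\ge0\}$. For large $n$, the choice $h=1/(n\varrho(x_0))$ defines a cell at every $x_0$. Let $d_\varrho$ be the distance for the metric $\varrho|dx|$, and set

$$
F_n^\varrho(x)=\max_{x'}\big[f_n(x')-\beta d_\varrho(x,x')\big].
$$

Suppose $F_n^\varrho(x)>-\theta/200$, and let $x_0$ be a maximizer. Then $m=|v_n(x_0)|\ge\eta^{1/10}$, and

$$
|v_n(x')|\le m\exp\big(\beta n^2[d_\varrho(x,x')-d_\varrho(x,x_0)]\big).
$$

This gives (7) with $D=21\beta$. If $|x-x_0|>4h$, a shortest path from $x_0$ to $x$ crosses the annulus in Proposition C.2. Near that crossing, the displayed bound is at most $me^{-\beta n}$. This would make $v_n$ transversal.

Therefore $|x-x_0|\le4h$. In all cases,

$$
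F_n^\varrho(x)\le\max_{B(x,C_\varrho/n)}f_n\le F_n^{\varrho'}(x)+O(1/n)
$$

for any two such densities $\varrho,\varrho'$.

Pass to a subsequence along which $F_n:=F_n^{\varrho_0}$ converges uniformly to $F$. Every $F_n^\varrho$ has the same limit, so $F$ is $\beta$-Lipschitz for every $d_\varrho$. It follows that

$$
|\nabla F|\le C|\nabla a_\infty|\ \text{ a.e.},\qquad F\text{ is locally constant on }\{a_\infty<0\}.\tag{10}
$$

Moreover, $\max F=0$ and $F=-\theta/200$ on $O$.

**Step 2: constancy along gradient curves.** Let $a_\infty(\bar x)>0$, $\nabla a_\infty(\bar x)\ne0$ and $F(\bar x)>-\theta/200$. We show that the derivative of $F$ at $\bar x$ in the gradient direction $\mathbf e$ is zero.

Otherwise, $|F(\bar x+t_i\mathbf e)-F(\bar x)|\ge c|t_i|$ for some $t_i\to0$. Fix a large $L$, and let $h=1/(n\varrho_0)$. For each $i$, choose $n$ large and subdivide the segment into steps of length $Lh$. We obtain $x_n\to\bar x$ and $x_n'=x_n\pm Lh\mathbf e$ with

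$$
F_n(x_n)-F_n(x_n')\ge cLh/2.
$$

By Step 1, (7) holds at a point within $4h$ of $x_n$, with $m\ge e^{n^2F_n(x_n)}$. On $B(x_n',2h)$,

$$
|v_n|\le m\exp\big(-cLn/(2\varrho_0)+2\beta n\big)\le me^{-2\Lambda}
$$

if $L$ is large. Proposition D.2, applied at the grid point nearest $x_n'$, gives a contradiction.

Now let $x(t)$ solve $\dot x=\nabla a_\infty(x)$; a solution exists from every point by Peano's theorem. The Lipschitz function $F(x(t))$ has derivative zero almost everywhere. Indeed, (10) and the preceding argument cover all times except two kinds. At times when $F$ is minimal, any existing derivative is zero. Times when $a_\infty=0$ and $\nabla a_\infty\ne0$ are isolated.

Since $\int_0^\infty|\nabla a_\infty(x(t))|^2dt<\infty$, the curve accumulates on $\mathcal C=\{\nabla a_\infty=0\}$. Hence

$$
F(\mathcal C)=F(\mathbb T^2)=[-\theta/200,0].\tag{11}
$$

**Step 3: the Sard argument.** For some $p>2$, we have $a_\infty\in W^{2,p}$. Cover $\mathcal C$ by the grid squares $Q$ of side $r$ that meet it. By (10), Morrey's inequality and Hölder's inequality,

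$$
|F(\mathcal C)|\le\sum_Q\operatorname{osc}_QF\le C\sum_Qr^{2-2/p}\|\nabla^2a_\infty\|_{L^p(Q)}\le C\|\nabla^2a_\infty\|_{L^p(\bigcup Q)}.
$$

The Hessian vanishes almost everywhere on $\mathcal C$, so the right side tends to zero with $r$. This contradicts (11). The claim and Theorem 3.1 follow. ∎

## Appendix F. Proof of the Infinite Variance Theorem

Let $m$ be a large integer. Constants are independent of $m$.

**Step 1: a radial lens.** For $1\le s\le2$, consider the Dirichlet problem

$$
-\Delta\phi=zW_s\phi\ \text{ on }B_4,\qquad W_s(y)=e^{-|y|^2-s(|y|^2-1)^2}.
$$

In angular momentum $l$, with $t=\log|y|$, it becomes $-g''+l^2g=z\Theta_sg$, where $\Theta_s=|y|^2W_s$. The function $\Theta_s$ has a unique nondegenerate maximum $1/e$ at $t=0$. Each eigenvalue branch satisfies

$$
\partial_s\log z=\frac{\int(|y|^2-1)^2\Theta_sg^2\,dt}{\int\Theta_sg^2\,dt}.\tag{12}
$$

Let $z_*(s)$ be the lowest eigenvalue with $l=m$. A test function of width $m^{-1/2}$ gives $z_*=em^2(1+O(1/m))$. Since $\int(z_*\Theta_s-m^2)g^2\ge0$, we get $\int(1-e\Theta_s)g^2\le Cm^{-1}\int g^2$. Hence (12) is $O(1/m)$ for this branch.

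Suppose instead that $|l|\le0.9m$ and $|\log(z/z_*)|\le0.05$. On a fixed interval about $t=0$, the function $q=z\Theta_s-l^2$ is comparable to $m^2$, and $q'=O(m^2)$. Thus $g'^2+qg^2$ varies by a bounded factor there. By Caccioppoli's inequality, a fixed fraction of the mass lies away from $t=0$. So (12) is at least $c>0$.

Only $O(m^2)$ branches can enter this range. For each, the parameters with $|\log(z/z_*)|\le m^{-3}$ have measure $O(m^{-3})$. We can therefore fix $s$ such that every eigenvalue with $|l|\le0.9m$ is at distance at least $1/m$ from $z_*$.

Let $\phi_*$ be a real normalized eigenfunction for $z_*$, and let $y_*$ maximize $|\phi_*|$. Then $|\phi_*(y_*)|\ge c$.

**Step 2: analytic perturbations.** Let $\widetilde W=W_s(1+\epsilon)$ be real. Assume that $\epsilon$ extends holomorphically in the polar angle to a strip of half-width one, with $|\epsilon|\le m^{-100}$ there.

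For $-\widetilde W^{-1}\Delta$, the function $\phi_*$ is a quasimode with error $O(m^{-98})$. Its spectral component outside $|z-z_*|\le m^{-2}$ has $H^2$ norm $O(m^{-94})$. There are $O(m^2)$ eigenvalues in this window. Hence some normalized eigenfunction $\phi$, with eigenvalue $\tilde z$ in the window, satisfies $|\phi(y_*)|\ge c/m$.

We use a Combes–Thomas weight in angular momentum. By the gap in Step 1, the angular components satisfy $\|\phi_l\|\le Cm^3\|(\epsilon\phi)_l\|$ for $|l|\le0.9m$. Also $|\epsilon_l|\le m^{-100}e^{-|l|}$. Therefore

$$
X:=\sup_le^{(0.9m-|l|)_+/2}\|\phi_l\|\le1+Cm^{-97}X.
$$

So $X\le2$, and the part of $\phi$ with $|l|\le0.8m$ is exponentially small.

For $|l|>0.8m$ and $|y|\ge2$, we have $l^2/|y|^2-\tilde z\widetilde W\ge cm^2$. Let $\phi^{\mathrm{hi}}$ be the part with these momenta. Test the equation against $e^{2c'm(|y|-2)_+}\phi^{\mathrm{hi}}$, with $c'$ small. This Agmon estimate shows that $\phi$ is exponentially small on $|y|\ge3$.

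Cutting off gives $\tilde\phi$, compactly supported in $B_4$, with

$$
\|\tilde\phi\|\le1,\qquad|\tilde\phi(y_*)|\ge c/m,\qquad\|(\Delta+\tilde z\widetilde W)\tilde\phi\|\le e^{-c_1m}.\tag{13}
$$

**Step 3: probability of the lens.** Put $r=m^{-1/10}$ and $x=x_s+r(y-y_*)$. For large $m$, the disc $|y|\le4$ misses $\operatorname{supp}b$.

Composing a Taylor polynomial of $\arcsin$ with $\sin$ gives a fixed trigonometric polynomial $S$ with $S(t)=t+O(t^{1100})$. In $\frac12\log W_s(y)$, replace each $y_i$ by $S(ry_i)/r$. The result is a trigonometric polynomial $a_m(x)$ of degree at most an absolute constant $N_0$, with coefficients $O(r^{-4})$. Its squared Cameron–Martin norm is $O(m^{4/5})$.

With $c$ from the hypothesis on $s_j$, consider the event

$$
\sum_{k_j\ne0}|\langle a-a_m,e_j\rangle|\,e^{c|k_j|/2}\le m^{-101}.\tag{14}
$$

The corresponding centred event has probability at least $e^{-C\log^3m}$: it suffices that $|\xi_j|\le c'm^{-101}e^{c|k_j|/4}$ for every $k_j\ne0$. For a symmetric set $A$, the Cameron–Martin formula gives $\mathbb P(h+A)\ge e^{-\|h\|_{\mathrm{CM}}^2/2}\mathbb P(A)$. Thus (14) has probability at least $e^{-Cm^{4/5}}$.

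On this event, $r^2V=z\widetilde W$ on the disc, with $\widetilde W$ as in Step 2. The factor $z$ is a deterministic multiple of $e^{2\bar a}$, where the mean $\bar a$ is independent of the other coefficients.

The condition $|z-\tilde z|\le e^{-c_1m}$ places $\bar a$ in an interval of length at least $m^{-3}e^{-c_1m}$. This interval lies within $O(r^{-4})$ of the origin, so the Gaussian density on it is at least $e^{-Cm^{4/5}}$.

When this condition also holds, (13) and

$$
\tilde\phi(y_*)=\int\mathcal G(a)\,(H-i\kappa b)\tilde\phi\,dx
$$

give $\|\mathcal G(a)\|\ge m^{-C}e^{c_1m}$. Consequently,

$$
\mathbb E\|\mathcal G(a)\|^p\ge\exp\big((p-1)c_1m-C_pm^{4/5}\big).
$$

For $p>1$, the right side tends to infinity with $m$. ∎
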